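# The Best Response to a Dynamic Observation Strategy in the Multi-agent Multi-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-agent bandit problem of Madhushani and Leonard, an agent pays $c$ each time it observes the current choice and reward of a neighbor. Their protocol gives every agent logarithmic total regret. We ask how well one agent can do for itself when all the others follow that protocol. For Gaussian rewards the best rate is $c\log_2\log T$, with this exact constant, for every graph, number of options and vector of means. It is attained by random spot checks at times that are repeatedly almost squared. We also find the exact constant when the neighbors learn alone. Against two asymptotically optimal UCB learners, the base 2 is replaced by the golden ratio.

## I. Introduction

When information travels by observation, the observer decides when to look and bears the cost. The observed agent does not summarize its experience or announce a change of mind. It reveals only what it happens to be doing.

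Consider a taxi driver who can make a detour to see at which rank a colleague is waiting. Copying the colleague saves her the trouble of trying other ranks. But one look may mislead her, since the colleague may be experimenting that day, or may be mistaken. She must therefore look again from time to time. How rarely can she afford to look?

Multi-armed bandit (MAB) problems make this question precise. A lone agent must incur regret of order $\log T$ [2], and upper confidence bound (UCB) rules attain this order [3]. Agents on a network can reduce their regret by using their neighbors' samples [4]. Madhushani and Leonard [1] charge for each observation and ask each agent to minimize its own sampling regret plus observation cost. They show that UCB agents who observe only upon exploring have total regret $O(\log T)$.

Other work on costly communication designs both ends of the exchange. Logarithmic budgets suffice for sharing exploratory samples [5] or requesting recommendations [6]. Bounded budgets suffice when informed agents can initiate messages [7], [8]. Liu, Chen and Zhang [9] relate logarithmic group regret to the spacing of rounds in which all data are pooled. The scale $\log\log T$ appears there and in anytime batched bandits [10], and repeated squaring is a known doubling trick [11].

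The closest result on a single self-interested agent is due to Jung, Kannan and Lutz [12]. They show that an agent who sees a UCB learner's cumulative choice counts at every step, for free, has bounded regret. Recent mechanisms deter such free riding by withholding information [13], which an observed agent cannot do in [1].

To our knowledge, the price of free riding through paid, instantaneous observations has not been studied. We determine it. Bounded sampling regret is possible with $\log_2\log T+O(1)$ observations, and no consistent strategy has a smaller leading term in total regret. The constant comes from a simple law: *the product of the observation times up to $T$ must be at least $T^{1-o(1)}$.* The main work is proving this law for adaptive strategies, including those that influence the neighbors by being observed in turn.

Section II gives the model and our strategy. Section III-A bounds its sampling regret, Section III-B treats observation regret, and Section III-C identifies the optimal total regret. Section IV evaluates the constants and Section V concludes. Longer proofs are in the Appendix.

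## II. Multi-agent Multi-armed Bandit Problem

There are $N\ge2$ options and $K\ge2$ agents on an undirected graph. Rewards of option $i$ are sub-Gaussian, with unknown mean $\mu_i$ and known variance proxy $\sigma_i^2$. They are independent across agents and time. The optimal option $i^*$ is unique, and $\Delta_i=\mu_{i^*}-\mu_i$.

At each step an agent picks an option and a set of neighbors to observe, using its own past and private randomness. Rewards are then drawn. Each observation costs $c>0$ and shows the neighbor's option and reward at that step. The neighbor does not learn that it was observed. The horizon is unknown.

Let $n_i^j(t)$ count the plays of option $i$ by agent $j$ up to time $t$. Let $N_i^j(t)$, $S_i^j(t)$ and $\widehat\mu_i^j(t)$ be the number, sum and average of all rewards of option $i$ that $j$ has seen.

**Definition 1 (from [1]).** Put $\rho=\xi+1$, where $\xi>1$. Under the *sampling rule*, agent $j$ plays at step $t+1$ an option maximizing the index
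$$Q_i^j(t)=\widehat\mu_i^j(t)+\sigma_i\sqrt{2\rho\log t/N_i^j(t)}.$$
Under the *observation rule*, it observes all its neighbors at step $t+1$ if the option it played at step $t$ does not maximize $\widehat\mu_i^j(t)$, and observes nobody otherwise. An agent using both rules is *compliant*. We initialize it by playing each option once without observing.

Fix an agent $k$ with $d\ge1$ neighbors. Its sampling regret is $R_s(T)=\sum_i\Delta_in_i^k(T)$. Its observation regret $R_o(T)$ is $c$ times its number of observations, and its total regret is $R=R_s+R_o$.

**Definition 2.** The *spot-check rule* uses neighbors $j_1,j_2,\dots$ and integers $T_1,T_2,\dots$, with $T_1$ large and $T_{m+1}\ge3T_m$. Agent $k$ plays an incumbent option, initially an arbitrary $I_0$. Check $m$ proceeds as follows.

1. Observe $j_m$ at one uniformly random step of $(T_m,2T_m]$. Whatever is seen, keep playing $I_{m-1}$ until $2T_m$.
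2. If the observed option was $I_{m-1}$, set $I_m=I_{m-1}$.
3. Otherwise run a *test*: play each option $\lceil\log^2T_m\rceil$ times, and let $I_m$ be the option with the best average in the test.

The *standard* rule uses one fixed neighbor and $T_{m+1}=\lceil T_m^2/\log^2T_m\rceil$.

## III. Performance Analysis

### A. Sampling Regret Analysis

We start with a familiar kind of tail bound for UCB (compare [14]). Call the window $(t,2t]$ *bad* for agent $j$ if $j$ makes more than $B\log t$ suboptimal plays in it.

**Lemma 1.** Suppose $j$ uses the sampling rule with any $\rho>0$. Its observations and the behavior of the other agents may be arbitrary. There is a constant $B$ such that, for every $\rho'<\rho$, the window is bad with probability $O(t^{-\rho'})$.

The proof is in the Appendix.

**Theorem 1.** If the checked neighbor uses the sampling rule with $\xi>1$, the standard spot-check rule satisfies $\sup_T\mathbb E R_s(T)<\infty$.

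*Proof.* Fix $\rho'\in(2,\rho)$ and let $e_m=\mathbb P(I_m\ne i^*)$. No play up to $2T_m$ depends on the time of check $m$. That time is therefore independent of $I_{m-1}$ and of the neighbor's plays in the window.

The incumbent $I_m$ is wrong only if a test fails, or if $I_{m-1}$ is wrong and a suboptimal play is observed. A test fails with probability $\exp(-\Omega(\log^2T_m))$. Hence
$$e_m\le O(T_m^{-\rho'})+e_{m-1}\frac{B\log T_m}{T_m}.$$
With $x_m=e_mT_{m+1}$, this gives
$$x_m\le O(T_m^{2-\rho'})+\frac{2B}{\log T_m}x_{m-1},$$
so $\sum_m x_m<\infty$. Since $I_m$ is held for at most $2T_{m+1}$ steps, wrong incumbents cost a bounded amount.

Test $m$ is run with probability at most $e_{m-1}+O(T_m^{-\rho'})+B\log T_m/T_m$, and it costs $O(\log^2T_m)$. These expected costs are also summable. ∎

### B. Observation Regret Analysis

For the standard rule, $s_m=\log T_m$ satisfies $s_{m+1}\ge2s_m(1-s_m^{-1}\log s_m)\ge1.5s_m$. The product of the factors in parentheses converges to a positive limit, so $s_m=\Omega(2^m)$. Therefore
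$$R_o(T)\le c\log_2\log T+O(1).\tag{1}$$

We now prove a matching lower bound. From here on, rewards are Gaussian with a common known variance, scaled to 1, and all agents other than $k$ are compliant. A strategy for $k$ is *consistent* if $\mathbb ER_s(T)=o(T^\alpha)$ for every $\alpha>0$ and every such instance.

In this subsection, fix a consistent strategy and an instance $\mu$ with $i^*=1$ on which
$$\mathbb ER(T)=O(\log\log T).\tag{2}$$
Let $\tau_1\le\tau_2\le\cdots$ be the times of $k$'s observations, listed with multiplicity. Write $L(t)=\log\log t$, and let $Y_t$ be $k$'s reward at step $t$ minus its mean. Fix a large even integer $g$. A time $t$ is

- *special* if $k$ observes someone or plays an option other than 1 at $t$;
- *calm* if $|Y_t|\le1$;
- *high* if $g\le Y_t\le g+1$.

**Lemma 2.** The following hold almost surely under $\mu$.

(a) For large $t$, the observations and suboptimal plays of $k$ up to $t$ number at most $L(t)^3$ in total.

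(b) Let $\tau$ be a large special time and $L=L(\tau)$. Each reward observed at $\tau$ is within $L$ of its mean. On $[\tau,\tau+L^7]$ we have $|Y_t|\le L$, and each subinterval of length $L^2$ contains a high time.

(c) All but finitely many of $k$'s observations show option 1.

(d) Calm times have density above $1/2$, high times have density above $e^{-g^2}$, and eventually $|Y_t|\le2\sqrt{\log t}$. No compliant agent has a tie between indices or between estimates.

The *record* $\omega$ of agent $k$ consists of its private randomness and everything it sees. We *replay* $\omega$ under means $\mu'$ as follows. Agent $k$'s options and rewards are fixed to their recorded values. If $k$ observed $j$ at step $t$, we call $(j,t)$ a *target* and fix $j$'s reward at that step to its recorded value. All other rewards are *free* and are drawn under $\mu'$. A target is *met* if $j$ plays the recorded option.

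Let $p_T(\omega;\mu')$ be the probability that all targets up to $T$ are met. Integrating out the free rewards shows that the record up to $T$ has density
$$p_T(\omega;\mu')\prod\phi(x-\mu'_i).\tag{3}$$
Here $\phi$ is the standard normal density, and the product is over all pairs $(i,x)$ of option and reward seen by $k$.

**Lemma 3.** Let $\mu'_1=\mu_1$, $\mu'_2=\mu_1+g$, and $\mu'_b=\mu'_2-g^2$ for $b\ge3$. There is a constant $C=C(K,N,\rho)$ such that, for almost every record under $\mu$ and all large $T$,
$$p_T(\omega;\mu')\ge T^{-C(\log g)/g^2}\prod_{\tau_m\le T}\frac1{\tau_m}.$$

Lemmas 2 and 3 are proved in the Appendix. Under $\mu'$ option 1 is suboptimal, so the neighbors must happen to be exploring whenever $k$ looks. Lemma 3 says that each such coincidence costs essentially a factor $1/\tau_m$, however the observations are arranged.

**Theorem 2.** Almost surely under $\mu$,
$$\prod_{\tau_m\le T}\tau_m\ge T^{1-o(1)}\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{R_o(T)}{\log_2\log T}\ge c.$$

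*Proof.* We use the change of measure of Lai and Robbins [2]. Let $\Lambda_T$ be the likelihood ratio of $\mu'$ to $\mu$ for the record up to $T$. Let $A_T=\{n_1^k(T)\ge T/2\}$. Consistency gives $\mathbb P_{\mu'}(A_T)\le T^{-1+o(1)}$, so for every $\varepsilon>0$,
$$\mathbb P_\mu(A_T,\ \Lambda_T\ge T^{-1+\varepsilon})\le T^{-\varepsilon+o(1)}.$$
By Lemma 2(a) and Borel–Cantelli, almost surely
$$\Lambda_T\le T^{-1+o(1)}\quad\text{along powers of 2}.\tag{4}$$

Rewards of option 1 have the same density under both instances. By Lemma 2, $k$ sees at most $L(T)^3$ other rewards, each of size $O(L(T))$. Since $p_T(\omega;\mu)\le1$, formula (3) gives
$$\Lambda_T\ge e^{-O(L(T)^4)}p_T(\omega;\mu').$$
Combine this with (4) and Lemma 3, and let $g\to\infty$. The first claim follows along powers of 2, and then for all $T$ by monotonicity.

Put $\ell_m=\sum_{i\le m}\log\tau_i$. The first claim at $T=\tau_{m+1}-1$ gives $\log\tau_{m+1}\le(1+o(1))\ell_m$. Thus $\ell_{m+1}\le(2+o(1))\ell_m$, and $\ell_m\le2^{(1+o(1))m}$. If $m$ observations have been made by time $T$, the first claim also gives $\ell_m\ge(1-o(1))\log T$. This proves the second claim. ∎

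### C. Total Expected Cumulative Regret

For a Gaussian instance $\mu$, define the value of the best response by
$$V(\mu)=\inf_{\text{consistent strategies}}\ \limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log\log T}.$$
Our main result is the following.

**Theorem 3.** If all other agents are compliant, then $V(\mu)=c/\log2$ for every graph with $d\ge1$, every $N\ge2$, every $\xi>1$ and every $\mu$. The standard spot-check rule attains this value on all instances, with
$$\mathbb ER(T)\le c\log_2\log T+O(1).$$

*Proof.* The upper bound is Theorem 1 together with (1). If a consistent strategy violates (2), its upper limit is infinite. Otherwise apply Theorem 2 and Fatou's lemma. ∎

**Remark 1.** A compliant agent has total regret $\Omega(\log T)$, because it sees $\Omega(\log T)$ suboptimal rewards (see the proof of Lemma 2) and pays for each. So the protocol is exponentially far from a best response to itself. Moreover, Theorem 1 assumes nothing about third parties. If the compliant agents form a dominating set, all remaining agents can obtain the upper bound simultaneously.

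The degree $d$ starts to matter when the neighbors explore less.

**Theorem 4.** Suppose instead that the other agents never observe, and use the sampling rule with $\xi\ge0$. Let $\lambda$ be the positive root of
$$\lambda^d=(\xi+1)(\lambda^{d-1}+\dots+\lambda+1).$$
Then $V(\mu)=c/\log\min\{2,\lambda\}$ for every $\mu$, read as $+\infty$ if $\lambda=1$.

The proof is in the Appendix.

**Remark 2.** The case $\xi=0$ is the tuning that matches the Lai–Robbins constant. One such neighbor does not allow regret $O(\log\log T)$. Two do, and $\lambda$ is then the golden ratio. In general the base equals 2 exactly when $\xi\ge1/(2^d-1)$.

## IV. Numerical Values

The table evaluates $V(\mu)/c$ from Theorem 4. No simulation is involved.

| | $d=1$ | $d=2$ | $d=3$ | $d=5$ |
|---|---|---|---|---|
| $\xi=0$ | $\infty$ | 2.078 | 1.641 | 1.479 |
| $\xi=0.25$ | 4.481 | 1.551 | 1.443 | 1.443 |
| $\xi\ge1$ | 1.443 | 1.443 | 1.443 | 1.443 |

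In the six-agent star simulated in [1], $\xi=1.01$ and $c=1$. Theorem 3 gives $V=1.443$ for the center and for a leaf alike.

## V. Conclusions

Against the dynamic observation protocol, the best total regret available to one agent is asymptotically $c\log_2\log T$. Each observation at time $t$ is worth about $\log t$ in evidence, and acting safely until $T$ requires $\log T$ in total. The upper bound holds for all sub-Gaussian rewards. The lower bound is proved for Gaussian rewards of common variance. We leave open the constant for discrete rewards, where exploration times may be easier to predict.

## Appendix

### Proof of Lemma 1

Plays and observations at a step are decided before its rewards are drawn. So the rewards of option $i$ seen by $j$, in order of arrival, are i.i.d.

Fix $\alpha\in(1,\rho/\rho')$, and consider the event that for some $n\in[\alpha^l,\alpha^{l+1}]$ the first $n$ of them have an average deviating from $\mu_i$ by at least $\sigma_i\sqrt{2\rho\log t/n}$. By the maximal sub-Gaussian inequality, its probability is at most $2t^{-\rho/\alpha}$. The range $n\le2Kt$ is covered by $O(\log t)$ such intervals.

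Outside these events, $Q_{i^*}^j>\mu_{i^*}$ throughout $[t,2t]$. A suboptimal $i$ is then played in the window only while $N_i^j\le8\rho\sigma_i^2\log(2t)/\Delta_i^2$. ∎

### Proof of Lemma 2

(a) Apply Markov's inequality and (2) at the times $\exp(e^n)$, with threshold $(n-1)^3$. The probabilities are $O(n^{-2})$, so Borel–Cantelli applies.

(b) Whether a step is special is decided before its rewards are drawn. Given that the $n$th special time is $\tau$, the assertions therefore fail with probability $O(L^7e^{-\eta L^2})$, for some $\eta=\eta(g)>0$. By (a), eventually $L\ge n^{1/3}$, and on that event the bounds are summable in $n$.

(d) The $Y_t$ are i.i.d. standard normal, which gives the first sentence. For each fixed pattern of plays and observations, a tie is a nontrivial linear equation in the rewards and has probability zero.

(c) We first describe a compliant agent $j$. Its estimates are almost surely bounded. If some $N_i^j$ stayed bounded, $Q_i^j$ would have order $\sqrt{\log t}$. Only options with bounded counts could then be played, which is impossible. So all counts diverge and all estimates converge. The sampling rule now gives
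$$n_b^j(t)\le(2\rho+o(1))\frac{\log t}{\Delta_b^2}\qquad(b\ne1).\tag{5}$$
Eventually $j$ observes only after suboptimal plays, so $N_b^j(t)=O(\log t)$. The law of the iterated logarithm gives $Q_1^j(t)=\mu_1+o(t^{-0.45})$. Whenever $j$ selects option 1, the inequality $Q_b^j\le Q_1^j$ forces $N_b^j=\Omega(\log t)$.

Suppose $j$ plays suboptimally at a large time $t$. Let $u\le t$ be the last step at which it plays some $b\ne1$ directly after two plays of option 1. By (5), $t-u=O(\log t)$. No sample of $b$ arrives at step $u-1$, yet $Q_b^j-Q_1^j$ changes sign there. Hence, with $n=N_b^j(u-1)=\Theta(\log t)$,
$$\Big|\widehat\mu_b^j(u-1)+\sqrt{2\rho\log t/n}-\mu_1\Big|\le t^{-0.4}.\tag{6}$$

We show that $k$ is unlikely to observe at such a time $t\in(T,2T]$. Fix $j$ and $b$, and put $L=L(2T)$. Restrict to the event that the bound in (a) holds at $2T$ and $L^4\le n\le\log^2T$. Almost surely, these restrictions hold for large $T$.

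Generate the noise of all rewards seen by $k$ from an array indexed by agent and time. Generate the noise of the rewards of $b$ seen by $j$ but not by $k$ from an independent normal sequence $\zeta_1,\zeta_2,\dots$. Condition on the array and on $k$'s private randomness, and specify:

- the options shown by $k$'s observations, which now determine its whole record;
- which observation occurs at $t$;
- which rewards of $b$ seen by $k$ enter $\widehat\mu_b^j(u-1)$;
- the value of $n$.

There are $e^{O(L^3)}=T^{o(1)}$ specifications. For each, (6) confines a fixed nonempty sum $\zeta_1+\dots+\zeta_{n'}$ to a fixed interval of length at most $2T^{-0.4}\log^2T$. The total probability is at most $T^{-0.4+o(1)}$, which is summable over powers of 2. ∎

### Proof of Lemma 3

We prescribe every play of every compliant agent. Making an exploration start at exactly step $u$ will cost a factor of order $1/u$. For explorations that $k$ does not see, this factor is recovered by summing over $u$. We also use the tendency of UCB to repeat a suboptimal option after high rewards, studied by Boone [15].

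Fix a run under $\mu$ satisfying Lemma 2 and (5), and replay its record. Translate all rewards so that $\mu'_2=0$ and $\mu'_b=-g_b$, where $g_1=g$ and $g_b=g^2$ for $b\ge3$. The *noise* of a reward is its deviation from its $\mu'$-mean. After $T$, let $k$ play option 1 with noise $Y_t$, and discard all later targets and special times. This does not change $p_T$.

Constants $C$ depend only on $K,N,\rho$, while $O(\cdot)$ may also depend on $g$ and $\mu$. We choose $g$, then times $t_0$ and $t_1$, then $T$, each large in terms of the preceding choices and the run. The symbol $L$ means $L(t)$ at the time under discussion. "Agent" means compliant agent unless $k$ is named, and we omit its superscript. For $b\ne2$, put
$$H_b(t)=N_b(t)Q_b(t)=S_b(t)+\sqrt{2\rho N_b(t)\log t}.$$
A *session* of the pair $(j,b)$, where $b\ne2$, is an interval $[u,v]$ of steps in which $j$ is to play $b$.

By Lemma 2(a), every large interval $[x,2x]$ of values of $\log t$ contains a subinterval of length $4x^{3/4}$ without special times. Using also (5) and Lemma 2(c), we can choose $t_0$ and $t_1$ as follows.

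- No time in $[t_0,10t_0]$ is special, and all later targets show option 1. In the actual run, every agent plays option 1 without observing at step $t_0+1$.
- With $s=\log t_1$, no special time $\tau$ has $|\log\tau-s|\le s^{3/4}$.

**Step 1: Target sessions.** Let $\tau>t_0$ be the first target time not yet covered. The interval $[\tau,\tau+L^7]$ contains an interval $J$ of length $L^4/3$ without special times. Take the first such $J$. The targets from $\tau$ to the start of $J$ form a *cluster*.

Each agent with a target in the cluster gets one session of option 1, starting one step before its first target. Give these agents distinct exponents $\nu=K+10,K+9,\dots$ in order of starting time, breaking ties arbitrarily. End their sessions in the reverse order. Choose the ends $v$ so that the steps $v+1$ are high times in $J$, at least five steps from each other and from the ends of $J$. Lemma 2(b) permits this.

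Repeat for later clusters. Every target after $t_0$ now lies strictly inside a session, so the first and last rewards of each session are free.

**Step 2: Start-up.** We claim there are a time $t_2=t_1+O(s)$ and an event, not depending on $T$, with three properties.

- All targets up to $t_2$ are met, and every agent plays option 2 at $t_2$.
- The counts at $t_2$ take fixed values, with $N_2=t_2+O(s)$ and $N_b=2\rho s/g_b^2+O(1)$ for $b\ne2$.
- On the event, the joint density of all the sums $S_i(t_2)$ is bounded away from zero on compact subsets of
$$\mathcal R=\{|S_2|\le1\text{ and }H_b\le-s^{0.6}\text{ for all agents and all }b\ne2\}.$$

We exhibit suitable values of the free rewards. A free reward can set the estimate of the option just played to any value. In particular we can *park* an agent on an option by making that estimate huge. The agent then repeats the option without observing, and we give it free rewards equal to 0 until we reset the estimate.

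*Moving to option 2.* Use the actual rewards up to $t_0$, then park everyone on option 1. Let $A=3+\max_i|\mu_i|$, and treat the agents one at a time. Set $\widehat\mu_1=-A$, so that the agent leaves option 1.

When it plays $b\ge3$, set $S_b$ so that $Q_b(t_1)=1$ in the absence of further samples. Then $Q_b<-A-1$ as long as $\log t\le s-s^{3/4}/2$. When it plays option 2, set $Q_2=-A+1$ if some $b\ge3$ is still untreated, and otherwise park it there. The few rewards it observes meanwhile come from options 1 and 2, and move their estimates and indices by $o(1)$ as $t_0\to\infty$. So the agent ends up parked on option 2, with $|\widehat\mu_1+A|<1/2$.

*Target sessions before $t_1$.* For a session $[u,v]$, set $Q_2(u-1)$ just below $Q_1(u-1)$. Since $N_2>N_1$, option 2 keeps the best estimate, and the agent plays option 1 at $u$ without observing. Park it there.

At $v$, set $\widehat\mu_1$ so that the observation at $v+1$ restores its value from before the session. The rewards of option 1 observed at $v+1$ are nonnegative, so $\widehat\mu_1(v)$ is at most that value. The exploration bonus has strictly decreased, so $Q_1(v)<Q_1(u-1)$. Choose $Q_2(u-1)$ between these two numbers. The agent then returns to option 2 at $v+1$, where we park it again. It sees no reward of an option $b\ge3$.

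*Resetting at $t_1$.* At $t_1$ we have $Q_b=1$ for $b\ge3$. Also $Q_1$ is large, because $t_0/2\le N_1\le2t_0+O(L^{10})$. Treat the agents one at a time, and begin by setting $S_2=0$.

The agent now visits the options $b\ne2$ in some order. Keep it parked on each until $N_b=\lfloor2\rho s/g_b^2\rfloor$. Use the last of these rewards to give $S_b(t_2)$ its desired value. The at most $N$ rewards it sees from $k$ have size at most $3\sqrt s$. They neither make an untreated $Q_1$ small nor make a treated $H_1$ positive. The agent then plays option 2 with zero rewards, and its reward at $t_2$ sets $S_2$.

All comparisons that determine behavior can be taken strict. So small changes in the free rewards preserve all plays and observations, uniformly on compact subsets of $\mathcal R$. Each of the final setting rewards enters exactly one sum, with coefficient 1. This proves the claim.

**Step 3: Routine sessions.** Put $h=g^2/(2\rho)$. Call an integer $r$ a *kept round* if $rh\ge s+s^{2/3}$ and $|rh-\log\tau|>L(\tau)^5$ for every special $\tau>t_0$. Give the pairs $(j,b)$ distinct slots $q\in\{1,\dots,KN\}$. In kept round $r$:

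- the pair $(j,1)$ has a session if $r$ is even or $j$ is not a neighbor of $k$;
- the pair $(j,b)$ with $b\ge3$ has a session if $g^2$ divides $r$.

Such a session is a single step $u$ with $\log u-rh\in[2q,2q+1]$. We require $u+1$ to be calm if $b=1$, and high if $b\ge3$. Stop after the first kept round with $g^2\mid r$ and $rh>\log T$.

A *schedule* is a choice of all these steps. Under a schedule, an agent plays option 2 outside its sessions, and observes exactly after playing another option. Until the end of Step 5, all statistics are computed as if the schedule were followed.

On the scale $\log t$, routine sessions are at least 1 apart from each other and at least $L^5/2$ from target sessions. Consecutive sessions of one pair are $O(L^8)$ apart. Special times remove $O(L^8)$ rounds up to time $t$, and target sessions contribute $O(L^{10})$ samples.

A routine session of option 1 gives two samples of it to a neighbor of $k$, and one to any other agent. A session of $b\ge3$ gives one sample of $b$ and at most one of option 1. Thus, for $t\ge t_2$,
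$$1-o(1)\le\frac{hN_1(t)}{\log t}\le1+\frac N{g^2}+o(1),\qquad\frac{g^2hN_b(t)}{\log t}=1+o(1)\quad(b\ge3).$$
So the bonus $\gamma_b=\sqrt{2\rho\log t/N_b}$ satisfies $|\gamma_b-g_b|\le1$. This yields two rules.

- **(H1)** A sample of $b$ with noise $z$ changes $H_b$ by $z-g_b/2$, up to an error of at most 1.
- **(H2)** Between samples, $H_b$ increases at rate $\rho/\gamma_b$ per unit of $\log t$.

**Step 4: Conditions on the free rewards.** Fix a schedule.

*(i) Option 2.* Require $|S_2(t_2)|\le1$. For a session of $(j,b)$ starting at $u$, let $a$ be the step after $j$'s previous session of any option, or $a=t_2$ if there is none. In steps $a+1,\dots,u-1$ the agent sees only its own rewards $X_t$ of option 2. Require $|X_a|\le1$ if $a>t_2$, and
$$|X_{a+1}+\dots+X_t|\le t^{2/3}\qquad(a<t<u),\tag{7}$$
$$X_{t+1}+\dots+X_{u-1}\le-1+\frac{u-1-t}{\log u}\qquad(a\le t\le u-2).\tag{8}$$
After an agent's last session, impose the same conditions without (8).

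Condition (8) holds if $X_{u-1}\le-2$ and the remaining reversed walk, with drift $-1/\log u$, never exceeds 1. By the exponential martingale inequality, the latter event has probability at least $1-e^{-2/\log u}$. Since $a\ge\sqrt u$, condition (7) fails with probability $o(1/\log u)$. So the conditions for one session have probability at least $1/(C\log u)$. Different sessions involve disjoint variables.

These conditions give $S_2(t)=O(t^{2/3}\log t)$, observed rewards included. As $N_2(t)=t+O(\log t)$,
$$|\widehat\mu_2(t)|,\ |Q_2(t)|\le t^{-1/4}.\tag{9}$$

Now take $a\le t\le u-2$ and put $\ell=u-1-t$. The bonus of option 2 decreases on $[a,u-1]$. By (8) and (9),
$$Q_2(t)-Q_2(u-1)\ge\frac{\ell\,\widehat\mu_2(t)-(X_{t+1}+\dots+X_{u-1})}{N_2(u-1)}\ge\frac1{2u}-\frac{4\ell}{u\log u}.$$
Since $\gamma_b\ge9$, we also have $Q_b(u-1)-Q_b(t)\ge4\ell/(u\log u)$. Adding the two inequalities gives
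$$(Q_b-Q_2)(t)\le(Q_b-Q_2)(u-1)-\frac1{2u}.\tag{10}$$

*(ii) Target sessions.* In a session with exponent $\nu$, require the first reward to have noise in $[L^\nu,L^\nu+1]$. Require every other free reward, except the last, to have noise in $[g,g+1]$.

*(iii) Controls.* The *controls* of the pair $(j,b)$ are the sum $S_b(t_2)$ and the last reward of each of its sessions. If the pair's next session starts at $u'$, require the control to make
$$0<(Q_b-Q_2)(u'-1)<\frac1{2u'}.\tag{11}$$
This confines it to an interval of length
$$\frac{N_b(u'-1)}{2u'}\ge\frac{\log u'}{2g^4u'}.$$
The interval depends only on the variables in (i) and (ii) and on earlier controls. Indeed, an agent sees another agent's control only during a target session of its own, before its own last reward. So the controls can be chosen in order of time.

For a pair's final session, require instead that the noise lie in $[-L-1,-L]$. Then $H_b\le-L/2$ for the rest of the schedule.

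**Step 5: The schedule is followed.** Let $[u,v]$ be a session of $(j,b)$, and let the pair's next session start at $u'$. By (9) and (11), $H_b=o(1)$ at both $u-1$ and $u'-1$.

Strictly between $v+1$ and $u'$, samples of $b$ come only from $k$. If $b=1$, they arrive at high times and raise $H_1$. If $b\ge3$, they arrive during target sessions and have total effect $O(L^4)$, while $\log t$ must still increase by $L^5/2$ before $u'$. In both cases (H2) gives
$$H_b(t)\le o(1)-\frac{\rho\log(u'/t)}{2(g_b+1)}\qquad(v+1\le t<u').\tag{12}$$
The same holds from $t_2$ until the pair's first session. Hence the first controls lie in $\mathcal R$, and they lie in a compact subset independent of $T$ and of the schedule.

*Sizes of the other controls.* Let $z$ be the noise of the control at $v$. Call the control *regular* if both sessions are routine and no round between them was removed.

For a regular control with $b=1$, the session brings $w\in\{1,2\}$ samples, and $|\log(u'/u)-wh|\le1$. By (H2), the passage of time raises $H_1$ by $wg/2$, up to an error of 2. Any sample from $k$ at $v+1$ has noise at most 1 in absolute value. So (H1) gives $|z|\le6$, unless sessions of $j$ with other options intervene. In that case $-Cg\le z\le6$. For a regular control with $b\ge3$, the same computation gives $|z|\le6$.

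Longer waits only lower $z$, so $z\le6$ in every routine session. For $b\ge3$ this uses (12) if samples from $k$ intervene.

There are $O(L(T)^3)$ irregular controls. Those in routine sessions are $O(L^8)$. In a target session with exponent $\nu$, the agent sees no first or last reward of a session with larger exponent, because the sessions are nested. By induction on $\nu$, everything it sees other than its own first and last rewards has total effect $O(L^{\nu-1})$. Consequently $z=O(L^\nu)$, and $H_1(t)\ge L^\nu/2$ for $u\le t<v$.

*Indices during a session.* By (9), $N_b|Q_2|=o(1)$. So (11) and the last bound give $Q_b(t)>Q_2(t)$ whenever step $t+1$ lies in a session of $(j,b)$.

*Indices between sessions.* We show that $Q_b(t)<Q_2(t)$ for $v\le t\le u'-2$. Let $a$ be the time attached to $u'$ in (i).

- For $t\ge a$, use (10) and (11).
- For $v+1\le t<a$, a session of another option intervenes, so $\log(u'/a)\ge1/2$. By (12), $H_b(t)$ is below a negative constant.
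- For $t=v$ in a routine session, $H_b(v)\le7-g_b/2+o(1)<-1$.
- For $t=v$ in a target session, every sample of option 1 at step $v+1$ has noise at least $g$, and one comes from $k$. Thus $H_1(v)\le H_1(v+1)-1\le-1/2$.

The first two cases also cover the times from $t_2$ to the pair's first session.

*Observations.* Throughout, $H_b\le O(L^{K+10})=o(N_b)$. Therefore $\widehat\mu_b=H_b/N_b-\gamma_b<-1<\widehat\mu_2$. Option 2 always has the best estimate, so the observation rule prescribes exactly the scheduled observations.

By induction on time, the agents follow the schedule to its end. In particular all targets are met, and different schedules give disjoint events.

**Step 6: Summing over schedules.** Let $M$ be the number of routine sessions, and $M'$ the number of those with $b\ge3$. Then
$$M\le\frac{C\log T}{g^2},\qquad M'\le\frac{C\log T}{g^4}.$$

Each session starting at $u$ contributes $1/(C\log u)$ through (i). It also contributes an interval of length at least $\log u/(2g^4u)$ through the preceding control. The normal density at a regular control is at least $1/C$, apart from at most $M'$ controls at which it is at least $e^{-Cg^2}$. The conditions (ii), the irregular controls and the final controls together cost $\exp(-L(T)^{O(1)})$.

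So each schedule is followed with probability at least
$$\kappa\,\exp\big(-L(T)^{O(1)}-Cg^2M'\big)\prod_{\text{sessions after }t_2}\frac1{Cg^4u},$$
where $\kappa>0$ comes from Step 2 and does not depend on $T$.

By Lemma 2(d), the sum of $1/u$ over the allowed positions of a routine session is at least $1/2$ if $b=1$, and at least $e^{-g^2}$ if $b\ge3$. Each target session starts before its first target, and these targets are distinct. Summing over schedules gives
$$p_T(\omega;\mu')\ge\kappa\,e^{-L(T)^{O(1)}}(Cg^4)^{-M}e^{-Cg^2M'}\prod_{\tau_m\le T}\frac1{\tau_m}.$$
The bounds on $M$ and $M'$ complete the proof. ∎

### Proof of Theorem 4

*Lower bound.* We may assume (2). The proofs of Lemmas 2 and 3 use only $\rho\ge1$, and they apply to agents that never observe, with two changes. In Step 3, every pair $(j,1)$ has a session in every kept round. In Step 4(i), $a$ is the last step of the previous session, and the condition on $X_a$ is dropped. Then (12) holds from $t=v$, so the two cases for $t=v$ in Step 5 are unnecessary. The proof of Theorem 2 gives $V\ge c/\log2$.

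For the second bound, enlarge the record so that each observation reveals the neighbor's entire past. Let $\mu'$ raise $\mu_2$ to $\mu_1+\varepsilon$ and leave the other means unchanged. The neighbors evolve independently, so the likelihood ratio is a product over the revealed rewards of option 2. By (5), the strong law and Lemma 2, almost surely
$$\log\Lambda_T\ge-\rho\Big(1+\frac\varepsilon{\Delta_2}\Big)^2\sum_j\log\tau^{(j)}-o(\log T).$$
Here $\tau^{(j)}$ is the time of the last observation of $j$ up to $T$, or 1 if there is none.

Inequality (4) holds for the enlarged record by the same proof. Apply it at the largest power of 2 below $\tau_{m+1}$, and let $\varepsilon\to0$. This gives
$$\log\tau_{m+1}\le(\rho+o(1))(\log\tau_m+\dots+\log\tau_{m-d+1}).$$
Hence $\log\tau_m\le(\lambda+o(1))^m$, and Fatou's lemma gives $V\ge c/\log\lambda$.

*Upper bound.* Fix $1<\theta<\min\{2,\lambda\}$. Use the spot-check rule with $T_m=\lceil\exp(\theta^{m+m_0})\rceil$, for large $m_0$, and visit the neighbors cyclically. This makes $\log\log T/\log\theta+O(1)$ observations.

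Fix a large integer $D$. If $I_m$ is wrong, then either a test failed in one of the last $Dd$ checks, or all those checks showed suboptimal plays. The first event has probability smaller than every power of $1/T_m$.

Consider the $D$ checks of one neighbor. Let the latest of their windows start at $t$, and put $r=\theta^{-d}$. By Lemma 1, the probability that the last bad window is followed by $i$ good ones, all showing suboptimal plays, is at most $t^{-E_i+o(1)}$, where
$$E_i=\rho r^i+\frac{1-r^i}{1-r}\ge\min\Big\{\rho,\frac1{1-r}\Big\}.$$
If no window is bad, the exponent is $(1-r^D)/(1-r)$.

The neighbors are independent, so these bounds multiply. Thus $e_m\le T_m^{-E+o(1)}$, with an exponent $E$ that tends, as $D\to\infty$, to
$$\Big(\sum_{i=0}^{d-1}\theta^{-i}\Big)\min\Big\{\rho,\frac1{1-r}\Big\}=\min\Big\{\rho\sum_{i=0}^{d-1}\theta^{-i},\ \frac\theta{\theta-1}\Big\}.$$
This exceeds $\theta$, because $\theta<\lambda$ and $\theta<2$. Therefore $\sum_me_mT_{m+1}<\infty$, and the sampling regret is bounded as in Theorem 1. Letting $\theta$ increase to $\min\{2,\lambda\}$ completes the proof. ∎
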